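# The Price of Logarithmic Regret in Partially Observable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive control of an unknown partially observable linear system whose Gaussian noise is accompanied by an unknown deterministic disturbance of total energy $E$. For strongly convex losses and persistently exciting policies, Lale et al. (2020) obtained $\mathrm{polylog}(T)$ regret when $E=0$. We determine how far this guarantee extends. Up to logarithmic terms, the minimax regret is $\min\{E^{2/3},\sqrt T\}$. This rate cannot be attained without knowing $E$: the best guarantee available to an algorithm with regret $N$ at $E=0$ is
$$N+\min\{E/\sqrt N,\ T/N\}.$$
One algorithm attains this bound for all $E$ simultaneously. The matching lower bound uses quadratic tracking losses and holds near every admissible system, for every persistently exciting policy class. In particular, polylogarithmic regret under Gaussian noise forces nearly linear regret under some disturbance of vanishing amplitude. We also prove the trade-off for a fixed linear quadratic Gaussian (LQG) cost with unknown input gain and noise level.

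## 1 Introduction

An adaptive controller can learn its system by injecting random inputs, or by relying on the excitation that feedback produces from the system's own noise. The first approach pays for exploration but needs little knowledge of the noise. For strongly convex losses, it gives $\tilde O(\sqrt T)$ regret under *semi-adversarial* noise, the sum of stochastic noise and a bounded sequence fixed in advance (Simchowitz et al., 2020).

Lale et al. (2020) took the second approach. Their algorithm, AdaptOn, repeatedly fits a predictor to closed-loop data. Its regret is polylogarithmic when the noise is Gaussian and every policy in the class is persistently exciting.

One would like both guarantees from one algorithm, as is possible in multi-armed bandits. The known $\sqrt T$ lower bounds for control do not exclude this, because they rely on a failure of excitation. This leaves two questions:

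> *How much non-stochastic disturbance can logarithmic regret tolerate under persistent excitation?*
>
> *Can one algorithm have logarithmic regret under stochastic noise and $\sqrt T$ regret under semi-adversarial noise?*

We answer the first with a sharp rate and the second in the **negative**.

- **Closed-loop estimation with a disturbance:** After $t$ samples, predictor-form least squares has error $\tilde O(t^{-1/2}+E/t)$, even while online learning changes the controller. The bias is quadratic in the amplitude of the disturbance.

- **An algorithm for all disturbance levels:** A guarded version of AdaptOn with $N$ warm-up steps has regret $\tilde O(N+\min\{E/\sqrt N,T/N\})$ without knowing $E$.

- **A matching lower bound:** No algorithm improves this trade-off by more than logarithmic factors. The bound holds even when the comparator class consists of one policy known to the agent.

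**Table 1:** Regret for strongly convex losses, omitting logarithmic factors in polynomial rates.

| Work | Noise | Excitation assumed | Upper bound | Lower bound |
|---|---|---|---|---|
| Simchowitz et al. (2020) | Semi-adversarial | No | $\sqrt T$ | |
| Ziemann and Sandberg (2025) | Gaussian | No | | $\sqrt T$ |
| Lale et al. (2020) | Gaussian | Yes | $\mathrm{polylog}(T)$ | |
| **This work**, $E$ known | Gaussian plus energy $E$ | Yes | $\min\{E^{2/3},\sqrt T\}$ | Matching |
| **This work**, regret $N$ at $E=0$ | Gaussian plus energy $E$ | Yes | $N+\min\{E/\sqrt N,T/N\}$ | Matching |

## 2 Preliminaries

Signals vanish for $t\le0$. A *filter* $Q=(Q^{[j]})_{j\ge0}$ acts by $(Qf)_t=\sum_jQ^{[j]}f_{t-j}$. It has length $h$ if $Q^{[j]}=0$ for $j\ge h$, and it is strictly causal if $Q^{[0]}=0$. We write $Q_H$ for its truncation to lags at most $H$, and $S$ for the unit delay. We use the norms
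$$\|Q\|_1=\sum_j\|Q^{[j]}\|,\qquad \|Q\|_2^2=\sum_j\|Q^{[j]}\|_F^2,$$
and the inner product associated with the second. The adjoint acts by $(Q^*f)_t=\sum_jQ^{[j]\top}f_{t+j}$. For a two-sided filter, $[\,\cdot\,]_+$ retains the lags $j\ge0$.

The symbol $\Lambda$ denotes a factor, possibly changing from line to line, that is polynomial in $\log T$ and the problem parameters. It never depends on $N$ or $E$. We write $a\lesssim b$ for $a\le\Lambda b$.

**State space form:** The system $\Theta$ is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t+d_t, \tag{1}$$
with $y_t\in\mathbb R^m$, $u_t\in\mathbb R^p$, and independent noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$. The disturbance $d$ is deterministic and unknown, with
$$\sum_{t\le T}\|d_t\|^2\le E,\qquad \max_t\|d_t\|\le\log T .$$
A disturbance in the state equation can be moved to the output at the cost of constant factors.

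The remaining assumptions follow Lale et al. (2020). Let $\Sigma$ be the steady-state prediction error covariance and $F$ the Kalman predictor gain. We assume that $\rho(A)<1$, that $(A,B)$ and $(A,F)$ are controllable, that $(A,C)$ is observable, and that $x_1\sim\mathcal N(0,\Sigma)$. The agent knows only positive upper and lower bounds on the two variances. We write $\sigma$ for the lower bound on $\sigma_z$.

**Predictor form:** Set $G^{[0]}=0$ and $V^{[0]}=I$. For $j\ge1$, set $G^{[j]}=CA^{j-1}B$ and $V^{[j]}=CA^{j-1}F$. Then
$$y=Gu+b,\qquad b=Ve+d,$$
where the innovations $e_t$ are i.i.d. Gaussian. The signal $b$ is *Nature's output*. Writing $v_t=(y_t,u_t)$ and applying $V^{-1}$ gives
$$y=Pv+a,\qquad P=[P_y,P_u]=[I-V^{-1},\,V^{-1}G],\qquad a=e+V^{-1}d. \tag{2}$$
The coefficients of $G,V,P$ at lag $j$ are bounded by $\kappa\varrho^j$, for known $\kappa$ and $\varrho<1$. We fix $H=\Theta(\log T)$ so that their tails beyond lag $H$ have $\|\cdot\|_1$-norm at most $T^{-2}$.

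## 3 System Identification

**Closed-loop least squares:** Let $\mathcal P$ be a known affine space of filters with lags $1,\dots,H$ that contains $P_H$. In the fully unknown case of Lale et al. (2020), it consists of all such filters, and we call it *unrestricted*. From the data on an interval $\mathcal I$, compute
$$\hat P\in\arg\min_{P'\in\mathcal P}\sum_{t\in\mathcal I}\|y_t-(P'v)_t\|^2,\qquad \tilde G=\big((I-\hat P_y)^{-1}\hat P_u\big)_H . \tag{3}$$
The inverse is taken as a formal power series.

The input $u=Mb$ produces $v=\Phi_Mb$, where $\Phi_M=[I+GM;\,M]$.

**Definition 3.1 (Persistence of excitation).** A filter $M$ is *persistently exciting* with constant $\sigma_c>0$ if
$$\|X\Phi_M\|_2\ge\sigma_c\|X\|_2\qquad\text{for all }X\in\mathcal P-\mathcal P.$$

For unrestricted $\mathcal P$, this says that the last $H$ input-output pairs have a steady-state covariance bounded away from singularity. Up to constants, it is the condition of Lale et al. for a fixed policy.

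**Effect of the disturbance:** Feedback makes the regressors depend on $d$, so (3) is biased. Cauchy–Schwarz bounds the bias by $\sqrt{E/|\mathcal I|}$. For a slowly varying controller, the square of this quantity suffices.

**Theorem 1 (System identification).** *With probability at least $1-1/T$, the following holds for a sufficiently large polylogarithmic factor $\Lambda_1$. Suppose that on an interval $\mathcal I$ with $|\mathcal I|\ge\Lambda_1$,*
$$u_t=(M_t\hat b)_t,\qquad \hat b=y-\hat Gu, \tag{4}$$
*where $\hat G$ has lags $1,\dots,H$ and $\|\hat G-G\|_1\le1/\Lambda_1$. Suppose that the $M_t$ are persistently exciting filters of length $h$ with $\|M_t\|_1\le\kappa$ and $\sum_t\|M_{t+1}-M_t\|_2\lesssim1$, and that $\max_t\|u_t\|\lesssim1$. Then*
$$\min\{1,\|\tilde G-G\|_1\}\lesssim\frac1{\sqrt{|\mathcal I|}}+\frac E{|\mathcal I|}.$$

The filters $M_t$ may depend on the data in any way. The proof is in Appendix B.

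## 4 Controller and Regret

**Disturbance feedback control (DFC):** A DFC policy is a filter $M$, with trajectory $v^M=\Phi_Mb$. The comparator class $\mathcal M_\psi$ is a nonempty set of filters of length $h_0=\mathrm{polylog}(T)$.

As in Lale et al. (2020), the agent has a compact convex expansion $\mathcal M$ of this class, consisting of filters of length $h=2h_0+H$. It contains every such filter within $\|\cdot\|_1$-distance $r>0$ of $\mathcal M_\psi$. Each $M\in\mathcal M$ is persistently exciting and satisfies $\|M\|_1\le\kappa$.

**Loss function:** At time $t$, the agent observes $y_t$, chooses $u_t$, and then receives $\ell_t$. Each loss is differentiable and $\alpha$-strongly convex, with
$$\|\nabla\ell_t(v)\|\le L(1+\|v\|),\qquad L\le\mathrm{polylog}(T).$$
This is the Lipschitz condition of Lale et al. imposed at radii at least one, so nonzero set-points are allowed. Our upper bound places no restriction on how the losses are generated.

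By *tracking losses* we mean $\ell_t(v)=\|v-\bar v_t\|^2$ with $\|\bar v_t\|\le\log T$, where $\bar v_t$ is a function of $b_1,\dots,b_t$ and independent randomness. These losses do not depend on the agent's actions.

**Regret definition:** For $\tau\le T$,
$$\mathrm{Regret}(\tau)=\sum_{t\le\tau}\ell_t(v_t)-\inf_{M\in\mathcal M_\psi}\sum_{t\le\tau}\ell_t(v^M_t).$$

## 5 Guarded AdaptOn

The algorithm retains the epochs and online gradient steps of AdaptOn. It adds a test of each closed-loop estimate against an open-loop one. The warm-up length $N$ selects a point on the trade-off.

**Warm-up:** For $t\le N$, draw $u_t$ uniformly from $\{\pm1\}^p$. Set
$$\hat G_1^{[j]}=\frac1N\sum_{t\le N}y_tu_{t-j}^\top,\qquad 1\le j\le H.$$
Lemma A.1 gives a confidence radius $\epsilon_0=\Lambda/\sqrt N$ for $\|\hat G_1-G\|_1$ that is valid for every $E$.

**Model estimation in epochs:** Epoch $i\ge1$ has length $T_i=2^{i-1}N$ and uses the model $\hat G_i$. At its end, compute $\tilde G$ from (3) on that epoch. Set
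$$\hat G_{i+1}=\begin{cases}\tilde G,&\text{if }\|\tilde G-\hat G_1\|_1\le2\epsilon_0,\\ \hat G_1,&\text{otherwise.}\end{cases}$$

**Control and online optimization:** Start each epoch at any member of $\mathcal M$. Apply (4) with $\hat G=\hat G_i$, recomputing past values of $\hat b$ with this model. Write $(g_t^y,g_t^u)=\nabla\ell_t(v_t)$, and let $\nabla_t$ be the gradient of the linear function
$$M\mapsto\langle g_t^y,(\hat GM\hat b)_t\rangle+\langle g_t^u,(M\hat b)_t\rangle .$$
At step $k$ of the epoch, take the Euclidean projected step
$$M_{t+1}=\mathrm{proj}_{\mathcal M}\Big(M_t-\frac{\nabla_t}{\mu k}\Big),\qquad \mu=\frac{\alpha\sigma^2}{50}.$$

## 6 Regret Analysis

Define
$$\mathcal B(N,E)=\min\{E/\sqrt N,\ T/N\}.$$

**Regret upper bound:** An epoch with model error $\epsilon$ costs $\tilde O(1+T_i\epsilon^2)$. The test keeps $\epsilon\lesssim N^{-1/2}$ until about time $E\sqrt N$, after which Theorem 1 gives a better bound.

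**Theorem 2.** *There is $N_0=\mathrm{polylog}(T)$ such that, for every $N\in[N_0,T]$ and every $E$, Guarded AdaptOn satisfies*
$$\max_{\tau\le T}\mathrm{Regret}(\tau)\lesssim N+\mathcal B(N,E)$$
*with probability at least $1-1/T$.*

**Regret lower bound:** From here on, $T$ is sufficiently large, and the bounds known to the agent hold on a neighborhood of $(A,B,C,\sigma_w,\sigma_z)$. The constants $c,K>0$ depend only on the system, $\kappa$ and $\sigma_c$. Algorithms may be nonlinear and randomized, with unrestricted inputs.

**Theorem 3.** *Let $\mathcal P$ be unrestricted. Fix any system and any policy classes satisfying Sections 2 and 4. There are tracking losses for which the following holds whenever $N\ge h$ and $\mathcal B(N,E)\ge KN$.*

*Suppose that an algorithm has $\mathrm{Regret}(T)\le N$ with probability at least $0.99$ on this instance with $d=0$. Then there is a second instance with tracking losses on which*
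$$\mathrm{Regret}(T)\ge c\,\mathcal B(N,E)$$
*with probability at least $3/4$. In the second instance:*

- *the matrices and variances are within $K/\sqrt N$ of the original ones;*
- *the class remains persistently exciting, with constant $\sigma_c/2$;*
- *$d$ is deterministic, has energy at most $E$, and satisfies $\max_t\|d_t\|\le KN^{-1/4}\sqrt{\log T}$.*

The proof changes $G$ by $\epsilon\asymp N^{-1/2}$ and changes Nature's output so that one closed-loop trajectory stays the same. An agent with regret $N$ stays too close to that trajectory to detect the change, and it loses order $\epsilon^2$ per step. The new noise covariance can be produced by lowering the Gaussian variances slightly and adding an independent disturbance of variance $O(\epsilon)$. Energy $E$ therefore lasts for $E/\epsilon$ steps and causes regret of order $E\epsilon$.

Let $R^\star(T,E)$ be the least regret bound that an algorithm can guarantee with probability $0.99$, uniformly over a small fixed neighborhood of the system, all tracking losses, and all admissible disturbances of energy at most $E$.

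**Corollary 6.1 (Minimax rate).** *In the setting of Theorem 3, for $E$ above a polylogarithmic threshold,*
$$R^\star(T,E)=\tilde\Theta\big(\min\{E^{2/3},\sqrt T\}\big).$$

**Corollary 6.2 (No best of both worlds).** *In the same setting, an algorithm that guarantees $\mathrm{polylog}(T)$ regret when $d=0$ has regret at least $T/\mathrm{polylog}(T)$, with probability at least $3/4$, on an instance with $\max_t\|d_t\|=o(1)$.*

**A fixed, known loss:** The set-points in Theorem 3 are correlated with the noise. The next result needs no set-points.

**Theorem 4.** *Let $\ell_t(y,u)=\|y\|^2+\|u\|^2$ for all $t$.*

*(a) Let $\mathcal P$ be unrestricted, and consider scalar systems near $A=\frac12$, $B=C=\sigma_w=\sigma_z=1$. There are persistently exciting classes, with $\sigma_c$ and $r$ independent of $T$, for which every algorithm has $\mathrm{Regret}(T)\ge c\sqrt T$ with probability at least $0.01$ on some instance with $E\le KT$.*

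*(b) Fix any system satisfying Section 2. Suppose that the agent knows $A$, $C$ and $F$, and knows $B$ up to a scalar factor, so that $\mathcal P=\{[P_y,\theta P_u]_H:\theta\in\mathbb R\}$. Let the classes be sufficiently small fixed-radius balls around the truncated optimal LQG policy, with $h_0=3H+1$. They are persistently exciting, so Theorem 2 applies. The implication in Theorem 3 also holds for this loss, with its conclusion applied to $\mathrm{Regret}(\tau)$ at $\tau=\min\{T,\lfloor cE\sqrt N\rfloor\}$.*

Part (a) shows that persistent excitation does not improve the semi-adversarial rate $\sqrt T$, even for a known quadratic cost. Part (b) gives the entire trade-off for a standard LQG problem, for guarantees that hold at all times up to $T$.

## 7 Related Works

**Closed-loop identification:** Direct closed-loop identification is biased when the noise model is wrong. Forssell and Ljung (1999) give asymptotic bias formulas for stationary data. Theorem 1 is a finite-time counterpart for deterministic disturbances and data-dependent controllers. The predictor regression and doubling epochs come from Lale et al. (2020).

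**Regret under adversarial noise:** Simchowitz et al. (2020) introduced the DFC framework used here and showed that regret is quadratic in the model error. Simchowitz (2020) extended their $\sqrt T$ rate to fully adversarial noise. Lemma C.1 reproves the quadratic dependence in the form we need, using the corrected comparator of Simchowitz et al.

**Lower bounds in adaptive control:** Perturbing a system in a direction that optimal feedback cannot detect goes back to Polderman (1986). Such failures of identifiability underlie the bounds of Simchowitz and Foster (2020) and Ziemann and Sandberg (2025). Liu (2026a,b) characterizes rates for structured Gaussian families through identifiability. Like these works, we bound information by regret. In our setting the Gaussian model is identifiable, and the ambiguity has to be created with a limited amount of disturbance energy.

**Misspecification and adaptation:** Cassel et al. (2020) obtain logarithmic regret when part of the model is known. Lee et al. (2024) prove upper bounds with an additional linear term when such knowledge is inaccurate. In bandits, one algorithm can attain both the stochastic and the adversarial rate (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021). To our knowledge, the rate $E^{2/3}$ for control and the matching trade-off are new.

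## 8 Conclusion

Logarithmic regret from closed-loop identification tolerates only polylogarithmic disturbance energy in the worst case. Tolerating more requires exploration that must also be paid for when the disturbance is absent, and Theorems 2 and 3 determine this cost up to logarithmic factors.

For a fully unknown system with losses fixed in advance, our lower bound is Theorem 4(a), and we do not claim the full trade-off there. The trade-off also uses the assumption of Lale et al. that the noise level is known only up to an interval.

---

# Appendix

Appendix A defines one event that depends only on the noise and the warm-up inputs. Appendices B and C prove the upper bounds deterministically on that event. Appendix D proves a general lower bound, and Appendix E applies it.

## A Concentration

**Lemma A.1.** *With probability at least $1-1/T$, the following hold for all intervals $\mathcal I\subseteq[1,T]$ and all $0\le j,k\le T$:*

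1. $\max_{t\le T}(\|a_t\|+\|b_t\|)\lesssim1$.
2. $\big\|\sum_{t\in\mathcal I}(b_{t-j}b_{t-k}^\top-\mathbb Eb_{t-j}b_{t-k}^\top)\big\|\lesssim\sqrt{|\mathcal I|}$.
3. $\big\|\sum_{t\in\mathcal I}a_tb_{t-k}^\top\big\|\lesssim\sqrt{|\mathcal I|}+E$ *if* $k\ge1$.
4. $\|\hat G_1-G\|_1\le\epsilon_0=\Lambda/\sqrt N$.

*Proof.* Part 1 is a Gaussian tail bound.

Each entry of the sums in parts 2 and 3 is the sum of a constant, a Gaussian linear form of variance $\lesssim|\mathcal I|$, and a quadratic form $\gamma^\top Z\gamma$. Here $\gamma$ is standard Gaussian, and $Z$ has rank at most $|\mathcal I|$ and operator norm $\lesssim1$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for $x\ge1$,
$$|\gamma^\top Z\gamma-\operatorname{tr}Z|\le Kx\|Z\|_F$$
with probability at least $1-2e^{-x}$. A union bound therefore controls all deviations by $\Lambda\sqrt{|\mathcal I|}$. Since $e_t$ is independent of $b_{t-k}$, the mean in part 3 is $\sum_{\mathcal I}(V^{-1}d)_td_{t-k}^\top$. Its norm is at most $\|V^{-1}\|_1E$.

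For part 4, Azuma's inequality gives
$$\Big\|\sum_{t\le N}u_{t-k}u_{t-j}^\top-N\mathbf 1_{j=k}I\Big\|\lesssim\sqrt N\qquad(j\le H,\ k\le N).$$
The warm-up inputs are independent of $b$, so Hoeffding's inequality, conditionally on $b$, gives $\|\sum_{t\le N}b_tu_{t-j}^\top\|\lesssim\sqrt N$. Substitute $y=Gu+b$ in the definition of $\hat G_1$. ∎

**Lemma A.2.** *On this event, let $(\Psi_t)_{t\in\mathcal I}$ be any filters of length $h+2H$ with $\|\Psi_t\|_2\lesssim1$ and $\sum_t\|\Psi_{t+1}-\Psi_t\|_2\lesssim1$. Then*
$$\sum_{t\in\mathcal I}\|(\Psi_tb)_t\|^2\ge\frac{\sigma^2}2\sum_{t\in\mathcal I}\|\Psi_t\|_2^2-\Lambda .$$

*Proof.* Let $\beta_t$ stack the last $h+2H$ values of $b$. For $t\ge h+2H$, the measurement noise gives $\mathbb E\beta_t\beta_t^\top\succeq\sigma^2I$. By Lemma A.1(2), there is $q\lesssim1$ such that $\sum\beta_t\beta_t^\top\succeq\frac12\sigma^2qI$ on every block of $q$ consecutive such times.

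Split $\mathcal I$ into these blocks, discarding at most $\Lambda$ steps. The claim holds on a block if $\Psi_t$ is constant there. Freezing $\Psi_t$ at the start of each block changes either side by at most $\Lambda q$ times the total variation. ∎

## B Proof of Theorem 1

Write $\Delta=G-\hat G$ and $\epsilon=\|\Delta\|_1$.

**Excitation.** Fix $X\in\mathcal P-\mathcal P$ with $\|X\|_2=1$, and set $\Psi_t=X[I+G_HM_t;\,M_t]$. Definition 3.1 gives $\|\Psi_t\|_2\ge\sigma_c/2$. Since $\hat b=b+\Delta u$, after the first $2H$ steps of $\mathcal I$ we have
$$\|(Xv)_t-(\Psi_tb)_t\|\lesssim\epsilon+T^{-2}+\sum_{s=t-2H}^{t-1}\|M_{s+1}-M_s\|_2 .$$
The squares of these errors sum to at most $\Lambda(1+\epsilon^2|\mathcal I|)$. For $\Lambda_1$ large enough, Lemma A.2 yields
$$\sum_{t\in\mathcal I}\|(Xv)_t\|^2\ge\frac{\sigma^2\sigma_c^2}{16}|\mathcal I|-\Lambda(1+\epsilon^2|\mathcal I|)\ge\frac{\sigma^2\sigma_c^2}{20}|\mathcal I|. \tag{5}$$

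**Correlation with the residual.** For a time-varying filter $(\mathbf Qf)_t=\sum_{k\ge0}Q_t^{[k]}f_{t-k}$, define
$$\|\mathbf Q\|_{\rm var}=\sum_{k\ge0}\Big(\sup_{t\in\mathbb Z}\|Q_t^{[k]}\|+\sum_{t\in\mathbb Z}\|Q_{t+1}^{[k]}-Q_t^{[k]}\|\Big).$$
The expression in parentheses is shift invariant and submultiplicative under pointwise products. Since $(\mathbf{QR})_t^{[k]}=\sum_jQ_t^{[j]}R_{t-j}^{[k-j]}$, the norm $\|\cdot\|_{\rm var}$ is also submultiplicative. It equals $\|\cdot\|_1$ for time-invariant filters, and it bounds the operator norm on summable signals.

Let $\mathbf M$ equal $M_t$ on $\mathcal I$ and zero elsewhere. Then $\|\mathbf M\|_{\rm var}\lesssim1$, so $\|\mathbf M\Delta\|_{\rm var}\le1/2$ for large $\Lambda_1$. Let $u^-$ and $u^+$ be the restrictions of $u$ to the times before and within $\mathcal I$. Equation (4) gives
$$u^+=(I-\mathbf M\Delta)^{-1}\mathbf Mb+(I-\mathbf M\Delta)^{-1}\mathbf M\Delta u^- .$$
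The inverse has norm at most $2$. Also, $\sum_t\|(\mathbf M\Delta u^-)_t\|\lesssim1$, because $\sum_jj\|\Delta^{[j]}\|\lesssim1$. Hence, up to the end of $\mathcal I$,
$$v=\boldsymbol\Phi b+\chi,\qquad\|\boldsymbol\Phi\|_{\rm var}\lesssim1,\qquad\sum_{t\in\mathcal I}\|\chi_{t-j}\|\lesssim1\quad(1\le j\le H).$$

For each $k$, apply summation by parts to $\sum_{t\in\mathcal I}a_tb_{t-j-k}^\top\Phi_{t-j}^{[k]\top}$, using Lemma A.1(3) for the partial sums. Summing over $k$ gives
$$\Big\|\sum_{t\in\mathcal I}a_tv_{t-j}^\top\Big\|\lesssim\sqrt{|\mathcal I|}+E\qquad(1\le j\le H). \tag{6}$$

**Estimation error.** Put $X=\hat P-P_H$. The normal equations, (2) and (6) give
$$\sum_{\mathcal I}\|(Xv)_t\|^2=\sum_{\mathcal I}\big\langle a_t+((P-P_H)v)_t,\,(Xv)_t\big\rangle\lesssim\|X\|_2\big(\sqrt{|\mathcal I|}+E\big).$$
By (5), $\|\hat P-P\|_1\lesssim|\mathcal I|^{-1/2}+E/|\mathcal I|$.

Finally, $(I-P_y)^{-1}=V$ and $VP_u=G$. If $\|\hat P-P\|_1\le1/(2\|V\|_1)$, a Neumann series gives $\|\tilde G-G\|_1\lesssim\|\hat P-P\|_1+T^{-2}$. Otherwise $1\lesssim|\mathcal I|^{-1/2}+E/|\mathcal I|$, and the claim is immediate. ∎

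## C Proof of Theorem 2

The acceptance test ensures that $\epsilon_i:=\|\hat G_i-G\|_1\le3\epsilon_0$. Choose $N_0\ge\Lambda_1$ so that $3\epsilon_0$ is smaller than all inverse polylogarithmic thresholds used in Theorem 1 and below.

After the warm-up,
$$\|u_t\|\le\kappa\Big(\max_s\|b_s\|+3\epsilon_0\max_{s<t}\|u_s\|\Big).$$
By induction, all inputs, outputs and gradients are $\lesssim1$. The step sizes then give $\sum_t\|M_{t+1}-M_t\|_2\lesssim1$ within each epoch. Thus Theorem 1 applies to every completed epoch.

**Lemma C.1.** *Let $\mathcal I$ be an initial segment of an epoch with model error $\epsilon$. For every $M\in\mathcal M_\psi$,*
$$\mathcal R:=\sum_{t\in\mathcal I}\big(\ell_t(v_t)-\ell_t(v_t^M)\big)\lesssim1+\epsilon^2|\mathcal I| .$$

*Proof.* Set $\Delta=G-\hat G$ and $M^\circ=M-M\Delta_HM$. This filter has length $h$ and lies in $\mathcal M$ when $\kappa^2\epsilon\le r$. Define
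$$\delta=u-Mb,\quad\xi=u-M^\circ\hat b,\quad D_u=\sum_{\mathcal I}\|\delta_t\|^2,\quad D_M=\sum_{\mathcal I}\|M_t-M^\circ\|_2^2 .$$
Substituting $\hat b=(I+\Delta M)b+\Delta\delta$ gives
$$\delta=\xi+M^\circ\Delta\delta+\zeta,\qquad\max_t\|\zeta_t\|\lesssim\epsilon^2+T^{-2}. \tag{7}$$
For any filter with $\sum_j(1+j)\|Q^{[j]}\|\lesssim1$, Jensen's inequality and boundedness of $\delta$ give
$$\sum_{\mathcal I}\|(Q\delta)_t\|^k\le\|Q\|_1^k\sum_{\mathcal I}\|\delta_t\|^k+\Lambda\qquad(k=1,2). \tag{8}$$

Since $v-v^M=(G\delta,\delta)$, strong convexity, (7) and (8) imply
$$\mathcal R\le\sum_{\mathcal I}\big[\langle g_t^y,(\hat G\xi)_t\rangle+\langle g_t^u,\xi_t\rangle\big]-\frac\alpha2D_u+\Lambda\Big(1+\epsilon^2|\mathcal I|+\epsilon\sqrt{|\mathcal I|D_u}\Big). \tag{9}$$
On $\mathcal I$ we have $\xi_t=((M_t-M^\circ)\hat b)_t$. By the variation bound, the sum in (9) is within $\Lambda$ of $\sum_{\mathcal I}\langle\nabla_t,M_t-M^\circ\rangle$. The projected step gives
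$$\langle\nabla_t,M_t-M^\circ\rangle\le\frac{\mu k}2\big(\|M_t-M^\circ\|_2^2-\|M_{t+1}-M^\circ\|_2^2\big)+\frac{\|\nabla_t\|_2^2}{2\mu k}.$$
Summing, the sum in (9) is at most $\mu D_M/2+\Lambda$.

It remains to bound $D_M$. Lemma A.2 and $\|\hat b_t-b_t\|\lesssim\epsilon$ give
$$\sum_{\mathcal I}\|\xi_t\|^2\ge\Big(\frac{\sigma^2}4-\Lambda\epsilon^2\Big)D_M-\Lambda\ge\frac{\sigma^2}5D_M-\Lambda .$$
Since $\|M^\circ\Delta\|_1\le1/2$, equations (7) and (8) bound the same sum above by $5D_u+\Lambda(1+\epsilon^2|\mathcal I|)$. Hence
$$\frac\mu2D_M\le\frac\alpha4D_u+\Lambda(1+\epsilon^2|\mathcal I|).$$
The remaining $-\alpha D_u/4$ in (9) absorbs the square-root term by the AM–GM inequality. ∎

If an estimate $\tilde G$ is rejected, its error exceeds $\epsilon_0$, so $\hat G_1$ is more accurate. Thus $\epsilon_{i+1}\le\min\{3\epsilon_0,\|\tilde G-G\|_1\}$ in either case. For $i\ge2$, Theorem 1 gives
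$$T_i\epsilon_i^2\lesssim1+\min\{T_i/N,\ E^2/T_i\}\le1+\mathcal B(N,E).$$
The last step uses $T_i\le T$ and bounds a minimum by a geometric mean. The first epoch has $T_1\epsilon_1^2\lesssim1$, the warm-up costs $\lesssim N$, and there are $O(\log T)$ epochs. Summing Lemma C.1 proves the theorem. ∎

## D A Two-World Lower Bound

Constants below do not depend on $T,N,E,h$ or $\epsilon$. Call a filter *tame* if $\sum_j(1+j/h)\|Q^{[j]}\|\le K$. This weighted norm is submultiplicative. Put $K_0=2+4\|G\|_1^2$.

**Ingredients.** Suppose that we have tame filters $W,W^{-1},M,Y,U$ and a tame, strictly causal $\Gamma$ with $\|\Gamma\|_1\le\|G\|_1$. Suppose also that for each $\epsilon\in[1/T,c]$ we have a filter $\tilde M$, and that the following hold:

- **(H1)** $[(G^*Y+U)W]_+=0$.
- **(H2)** The filter $Q=\epsilon^{-1}\big(\tilde M(I-\epsilon\Gamma M)-M\big)$ is tame, and
$$K_0\|QW\|_2^2+2\langle\Gamma QW,YW\rangle\le-c .$$

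Condition (H1) will make $M$ optimal in the first world. Condition (H2) will make $\tilde M$ a better choice in the second.

**The two worlds.** Let $\gamma_t$ and $\nu_t$, $t\ge1$, be independent standard Gaussian vectors. Set $b=W\gamma$ and $R=\Phi_M-[Y;U]$. In world $j\in\{0,1\}$,
$$y=G_ju+b^{(j)},\qquad G_j=G+j\epsilon\Gamma,\qquad b^{(j)}=(I-j\epsilon\Gamma M)b .$$
In both worlds the loss is $\|v-\bar v_t\|^2$, with $\bar v=Rb+\nu$. If $R=0$, we omit $\nu$, so the loss is $\|v\|^2$.

The input $Mb$ produces the same trajectory $v^\star=\Phi_Mb$ in both worlds. The input $Mb+\delta$ produces $v^\star+(G_j\delta,\delta)$. Let $J_j(\delta)$ be its cost minus the cost of $v^\star$.

**Proposition D.1.** *Let $N\ge h$, $KN^2\le\tau\le T$ and $\epsilon=c_1/\sqrt N$, for a small constant $c_1$. Suppose that an algorithm has $J_0\le N+1$ over $[1,T]$ with probability at least $0.95$. Then in world 1, with probability at least $0.85$, its cost over $[1,\tau]$ exceeds that of the policy $\tilde M$ by at least $c\tau/N$.*

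*Proof.* For predictable vectors $q_t$ and conditionally standard Gaussian $\zeta_t$, the exponential supermartingale gives, for all $\lambda,x>0$,
$$\Pr\Big(\Big|\sum_t\langle q_t,\zeta_t\rangle\Big|>\frac\lambda2\sum_t\|q_t\|^2+\frac x\lambda\Big)\le2e^{-x}. \tag{10}$$

**Step 1: expansion of the cost.** Fix any horizon $\tau$, and take norms and inner products of signals over $[1,\tau]$. Let $\delta_t$ depend only on the agent's random seed, $\gamma_{\le t}$ and $\nu_{<t}$. We claim that, with probability at least $0.99$,
$$\Big|J_j(\delta)-\|\delta\|^2-\|G_j\delta\|^2-2j\epsilon\langle\Gamma\delta,Yb\rangle\Big|\le\frac12\|\delta\|^2+K. \tag{11}$$

Since $v^\star-\bar v=(Yb,Ub)-\nu$, the expression inside the absolute value is twice
$$\langle G\delta,Yb\rangle+\langle\delta,Ub\rangle-\langle(G_j\delta,\delta),\nu\rangle .$$
The last term is a martingale of the form in (10), with $\sum_t\|q_t\|^2\le K\|\delta\|^2$.

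Extend $\delta$ by zero after $\tau$, and put $Z=(G^*Y+U)W$. The first two terms equal
$$\sum_{t\ge1}\langle(Z^*\delta)_t,\gamma_t\rangle-\sum_{t>\tau}\langle(G\delta)_t,(Yb)_t\rangle .$$
By (H1), $Z^*$ is strictly causal. The first sum is therefore another such martingale, again with $\sum_t\|q_t\|^2\le K\|\delta\|^2$. In the second sum, $\|(G\delta)_t\|\le K\varrho^{t-\tau}\|\delta\|$. Markov's inequality bounds that sum in absolute value by $K\|\delta\|$ with probability $0.999$. Applying (10) with a small constant $\lambda$ proves (11).

**Step 2: low regret limits deviations.** Apply (11) in world 0 with horizon $T$. With probability at least $0.94$, the agent's deviation satisfies $\sum_{t\le T}\|\delta_t\|^2\le K_1N$.

**Step 3: change of measure.** Define the following functions of the observed transcript:
$$\beta=y-Gu,\qquad\xi=u-M\beta,\qquad s=\epsilon\Gamma(I-\epsilon M\Gamma)^{-1}\xi .$$
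In world 0, $\beta=b$ and $\xi=\delta$. In world 1, $\beta=b+\epsilon\Gamma\delta$ and $\xi=(I-\epsilon M\Gamma)\delta$, so $\beta=b+s$. Consequently, in world $j$,
$$\zeta:=(W^{-1}\beta,\ \bar v-R\beta)=(\gamma,\nu)+jq,\qquad q:=(W^{-1}s,\,-Rs).$$
The second coordinates are omitted when $R=0$.

Given the seed, $\zeta$ is a causally invertible function of the transcript. Since $\Gamma$ is strictly causal, $q$ is predictable. The likelihood ratio through time $\tau$ is therefore
$$\frac{d\Pr_1}{d\Pr_0}=\exp\Big(\langle q,\zeta\rangle-\frac12\|q\|^2\Big).$$

Let $\mathcal A=\{\|\xi\|^2\le K_1N\}$, so that $\Pr_0(\mathcal A)\ge0.94$. On $\mathcal A$ we have $\|q\|^2\le K\epsilon^2N\le10^{-6}$ if $c_1$ is small. By (10) with $\lambda=10^3$ and $x=8$, the likelihood ratio exceeds $e^{-0.01}$ on $\mathcal A$, outside a set of $\Pr_0$-probability $10^{-3}$. Hence $\Pr_1(\mathcal A)\ge0.92$.

**Step 4: comparison in world 1.** On $\mathcal A$ we have $\epsilon\|\delta\|\le2\epsilon\|\xi\|\le K$. Also, $\|Yb\|\le K\sqrt\tau$ with probability $0.99$. Thus (11) gives $J_1(\delta)\ge-K\sqrt\tau$.

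The policy $\tilde M$ applies the input $\tilde Mb^{(1)}=Mb+\epsilon Qb$. By (11),
$$J_1(\epsilon Qb)\le\epsilon^2\big[K_0\|Qb\|^2+2\langle\Gamma Qb,Yb\rangle\big]+K .$$
By (H2) and tameness, the bracket has mean at most $-c\tau+Kh$. It is a quadratic form in $\gamma_1,\dots,\gamma_\tau$ with bounded operator norm, so its variance is at most $K\tau$. By Chebyshev's inequality, it is at most $-c\tau/2$ with probability $0.99$.

These events hold together with probability at least $0.88$. On their intersection, the cost gap is at least $c\epsilon^2\tau/2-K\sqrt\tau$. This is at least a constant multiple of $\tau/N$ when $\tau/N^2$ is sufficiently large. ∎

## E Proofs for the Lower Bounds

### E.1 Proof of Theorem 3

**Choice of filters.** Fix any $M\in\mathcal M_\psi$. Take $\tilde M=M$ and $W=V\operatorname{Cov}(e_t)^{1/2}$. World 0 is then the given system with $d=0$.

Controllability and observability imply $G\ne0$. Applying Definition 3.1 to $X=[0,G_H]$ gives $\|GM\|_2\ge c$. Some scalar entry $g=(GM)_{ik}$ therefore has $\|g\|_2\ge c/m$.

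Let $\Pi$ be the $m\times m$ matrix whose only nonzero entry is a one in position $(k,i)$, and set $\Gamma=\Pi G$. The $(k,k)$ entry of $(\Gamma M)^2$ is $g^2$. By Parseval's identity and Jensen's inequality, $\|g^2\|_2\ge\|g\|_2^2$. Since $W^{-1}$ is tame, $\|(\Gamma M)^2W\|_2\ge c$.

For a constant $\lambda$, define the tame filters
$$Y=\lambda(\Gamma M)^2,\qquad U=-[G^*YW]_+W^{-1}.$$
Condition (H1) holds by construction. Here $Q=-M\Gamma M$, so the expression in (H2) is
$$K_0\|M\Gamma MW\|_2^2-2\lambda\|(\Gamma M)^2W\|_2^2 .$$
It is at most $-1$ for large enough $\lambda$.

Apply Proposition D.1 with $\tau=\min\{T,\lfloor c_2E\sqrt N\rfloor\}$, for a small constant $c_2$. The assumption on $\mathcal B(N,E)$ ensures $\tau\ge KN^2$, and the resulting gap is at least $c\,\mathcal B(N,E)$.

**Realizing world 1.** The system $(A,B,(I+\epsilon\Pi)C)$ has input response $G_1$. Let $\Omega_1$ be the covariance of its undisturbed Nature's output on $[1,\tau]$, at the original variances.

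Both $\Omega_1$ and $\operatorname{Cov}(b^{(1)})$ are within $K\epsilon$ of $\operatorname{Cov}(b)$ in operator norm, uniformly in $\tau$. For $\Omega_1$, this follows from stability of $A$ and smooth dependence of the stabilizing Riccati solution $\Sigma$ on $C$. For $b^{(1)}$, it follows from $\|\Gamma M\|_1\le K$. Since $\Omega_1\succeq\sigma_z^2I$, a large constant $K_2$ gives
$$0\preceq\Omega_d:=\operatorname{Cov}(b^{(1)})-(1-K_2\epsilon)\Omega_1\preceq K\epsilon I. \tag{12}$$

Multiply both noise variances by $1-K_2\epsilon$, which multiplies $\Sigma$ and $\Omega_1$ by the same factor. Before the interaction, independently draw $d_{1:\tau}\sim\mathcal N(0,\Omega_d)$, and set $d_t=0$ afterwards. On $[1,\tau]$, Nature's output now has exactly the law of $b^{(1)}$. Generate the set-points from it as $\bar v=R(I-\epsilon\Gamma M)^{-1}b^{(1)}+\nu$.

By (12), Markov's inequality and a Gaussian tail bound, with probability at least $0.99$,
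$$\sum_t\|d_t\|^2\le K\epsilon\tau\le E,\qquad\max_t\|d_t\|\le K\sqrt{\epsilon\log T}. \tag{13}$$
Each $\Phi_{M'}$ with $M'\in\mathcal M$ changes by at most $K\epsilon$ in $\|\cdot\|_1$. Excitation therefore holds with constant $\sigma_c/2$.

**Completing the instance.** For $t>\tau$, take $\bar v_t=v_t^M$ in the new system. The comparator then pays zero, so the gap cannot decrease before time $T$.

In both worlds, the set-points are Gaussian with bounded variance and do not depend on the agent. Clipping them at norm $\log T$ changes the interaction with probability $o(1)$. Thus the gap and (13) hold together with probability at least $0.83$. By averaging, some deterministic $d$ satisfying (13) gives the gap with probability at least $3/4$. ∎

### E.2 Proofs of the corollaries

For the upper bound in Corollary 6.1, apply Theorem 2 with $N=\max\{N_0,\lceil\min\{E^{2/3},\sqrt T\}\rceil\}$.

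For the lower bound, set $N=\theta\min\{E^{2/3},\sqrt T\}$ with a small constant $\theta$. Then $N\ge h$ and $\mathcal B(N,E)\ge\theta^{-3/2}N$. An algorithm guaranteeing regret $N$ would, by Theorem 3, have regret larger than $N$ on an admissible instance with probability at least $3/4$. This is a contradiction.

For Corollary 6.2, increase the assumed polylogarithmic bound $N$ so that $N\ge\max\{h,\log^3T\}$, and apply Theorem 3 with $E=T$. ∎

### E.3 Proof of Theorem 4

**A common comparator.** In both parts take
$$Y=I+GM,\qquad U=M,\qquad\Gamma=G .$$
Then $R=0$, the loss is $\|v\|^2$, and world 1 has input matrix $(1+\epsilon)B$. The filter $M$ will be tame, with a tail beyond lag $H$ of weighted norm at most $T^{-2}$. Let $\mathcal M_\psi$ and $\mathcal M$ be the $\|\cdot\|_1$-balls around $M_H$ of radii $r$ and $2r$, with lengths $h_0=3H+1$ and $h$.

Assume (H1), and set
$$\tilde M=(1+\epsilon/K_0)M_H+\epsilon M_HG_HM_H .$$
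For small $\epsilon$, this filter lies in $\mathcal M_\psi$, and $Q=M/K_0+O(\epsilon)$. Condition (H1) gives $\langle GQW,YW\rangle=-\langle QW,MW\rangle$. The expression in (H2) is therefore
$$-\|MW\|_2^2/K_0+O(\epsilon).$$
So (H2) holds whenever $\|M\|_2\ge c$.

**Part (a).** Here $G=S(1-S/2)^{-1}$, $\|G\|_1=2$ and $G^*(S-\frac12)=1$. Take $M=S^H/8$ and $r=1/32$.

To check excitation, let $X=[X_y,X_u]$ have lags $1,\dots,H$, and put $\psi=X_yG+X_u$. If $\|M'-M\|_1\le1/16$, then
$$X\Phi_{M'}=X_y+\psi S^H/8+\psi(M'-M).$$
The first two terms occupy disjoint lags, and the third has $\|\cdot\|_2$-norm at most $\|\psi\|_2/16$. Hence
$$\|X\Phi_{M'}\|_2\ge\tfrac12\big(\|X_y\|_2^2+\|\psi\|_2^2/64\big)^{1/2}\ge c\|X\|_2 .$$
The same argument applies to nearby systems.

Now put $f=(G+S-\frac12)M$ and $W=\omega(1+f)^{-1}$, for a constant $\omega$. We have $\|f\|_1\le7/16$. Since $h\ge7H$, the weighted norm of $f$ is at most $\frac12+o(1)$, so $W$ and $W^{-1}$ are tame. Moreover,
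$$(G^*Y+U)W=G^*(1+f)W=\omega G^*,$$
which proves (H1).

For small $\epsilon$, the causal map from $b^{(j)}$ to $\gamma$ has norm at most $3/\omega$. Thus $\operatorname{Cov}(b^{(j)})\succeq(\omega^2/9)I$. Choose $\omega$ so that this dominates the covariance $\Omega$ of the undisturbed Nature's output. Each world is then realized by an independent disturbance $d\sim\mathcal N(0,\operatorname{Cov}(b^{(j)})-\Omega)$. With probability at least $0.99$, this disturbance has energy at most $KT$ and amplitude at most $K\sqrt{\log T}$.

Suppose that an algorithm has regret at most $N=\theta\sqrt T$ with probability at least $0.99$ for every such deterministic disturbance, on both systems. It then has this guarantee with probability at least $0.98$ in each world. Proposition D.1 with $\tau=T$ gives regret at least $c\sqrt T/\theta$ with probability at least $0.85$ in world 1. For small $\theta$, this is a contradiction.

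**Part (b).** Take $W=V\operatorname{Cov}(e_t)^{1/2}$, and let $M$ be the optimal steady-state LQG controller written as a map from $b$ to $u$. Its coefficients decay exponentially, and we choose the constant in $H$ large enough for the required tail bound. This filter minimizes $\|\Phi_MW\|_2^2$ over causal filters. Since $W$ is causally invertible, the first-order optimality condition is exactly (H1).

We claim that $M\ne0$. Otherwise (H1) gives $[G^*V]_+=0$, that is,
$$B^\top\mathcal OA^kF=0\quad\text{for all }k\ge0,\qquad\mathcal O=\sum_{j\ge0}(A^\top)^jC^\top CA^j\succ0 .$$
Controllability of $(A,F)$ then forces $B=0$, a contradiction. This proves (H2).

Condition (H1) also gives $\langle GMW,YW\rangle=-\|MW\|_2^2<0$, so $GM\ne0$. The space $\mathcal P-\mathcal P$ is spanned by $X=[0,(P_u)_H]$, and
$$X\Phi_{M_H}=V^{-1}GM+o(1).$$
A small ball of fixed radius is therefore persistently exciting, for either input gain.

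In world 0, the costs of $M$ and $M_H$ differ by at most $1$ with probability $1-o(1)$. Hence Proposition D.1 applies with $\tau=\min\{T,\lfloor c_2E\sqrt N\rfloor\}$.

Realize world 1 through (12), using the system $(A,(1+\epsilon)B,C)$. Scaling both variances by the same factor leaves $F$ unchanged, so this system is consistent with the agent's knowledge. Equation (13) and averaging over $d$ give the stated bound on $\mathrm{Regret}(\tau)$. ∎
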